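# The Running Time of Testing Diameter Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of points in $\mathbb R^d$ is $(k,b)$-*clusterable* if it splits into $k$ parts of diameter at most $b$. Alon, Dar, Parnas and Ron showed that, for fixed $d$, a sample of size polynomial in $k$, $1/\epsilon$ and $1/\beta$ tells such a set apart from one that is $\epsilon$-far from being $(k,(1+\beta)b)$-clusterable. We study how much *time* this takes.

For fixed $k$, fixed $d\ge2$, and any fixed norm with efficiently computable polyhedral approximations, we give a tester that runs in time $\tilde O(1/\epsilon)\cdot\exp\big(\tilde O(\beta^{-(d-2)/2})\big)$. Under the randomized Exponential Time Hypothesis, the exponent $(d-2)/2$ is optimal for the Euclidean norm in two cases: for $d\ge4$ and $k\ge3$, even with a sufficiently small constant $\epsilon$, and for $d=3$ and $k\ge4$, with $\epsilon$ of order $1/\log(1/\beta)$. In these cases the same exponent is optimal for $(1+\beta)$-approximation of the clustering cost. Polynomial time suffices when $d\le2$ or $k\le2$, so the only Euclidean case left open is $d=k=3$.

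## 1 Introduction

In diameter clustering we are given a set $X$ of $n$ points in $\mathbb R^d$ and ask whether it is $(k,b)$-*clusterable*, that is, a union of $k$ sets of diameter at most $b$. Alon, Dar, Parnas and Ron [2] introduced a relaxation. A *tester* must accept clusterable sets, and must reject sets that are $\epsilon$-*far* from being $(k,(1+\beta)b)$-clusterable, meaning that deleting $\epsilon n$ points cannot make them so. They proved that a sample of size $\tilde O(k^2\epsilon^{-1}(2/\beta)^{2d})$ is enough.

The purpose of the relaxation is speed, so it matters how long the sample takes to process. The tester of [2] solves the exact problem on its $s$ sample points. Its time is stated there as $O(s)^{dk^2}$, on the grounds that only clusters with disjoint convex hulls need be considered. In the plane this is a theorem of Capoyleas, Rote and Woeginger [9]. In higher dimensions, the argument in [2] shows only that no *input point* need lie in the hull of another cluster. In fact, a reduction of Koana, Purohit and Simonov [18] shows that the exact problem is NP-hard for $k=3$ and $d=5$.

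The time complexity of testing is therefore not settled by [2]. The fastest correct method we know of is to enumerate the possible clusters up to accuracy $\beta$. There are $\exp(\Theta(\beta^{-(d-1)/2}))$ essentially different convex sets in the unit ball [7], and enumeration takes time exponential in about $k\beta^{-(d-1)/2}$. We show that enumeration is not optimal, and we find the correct exponent.

**Our Results.** Put
$$\mathcal T=\exp\!\big(O(k^2\,\beta^{-(d-2)/2}\log^2(2/\beta))\big),$$
where the hidden constant depends on the dimension and the norm.

1. For every fixed $d\ge2$ and every fixed effective norm (defined in Section 2), there is a tester with one-sided error and running time $\tilde O(1/\epsilon)\cdot\mathcal T$. The same method finds a $(1+\beta)$-approximate clustering of all $n$ points in time $n\mathcal T$. It also handles an arbitrary number of outliers, in time $n^{k+1}\mathcal T$.

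2. Assume the randomized Exponential Time Hypothesis (ETH), and fix $d\ge4$, $k\ge3$ and $\gamma>0$. There is a constant $\epsilon>0$ for which no tester under the Euclidean norm runs in time $n^{O(1)}\exp(O(\beta^{-(d-2)/2+\gamma}))$, even with two-sided error. The same holds for $d=3$ and $k\ge4$, with $\epsilon=\Theta(1/\log(2/\beta))$.

For $k\le2$ the exact problem is a bipartiteness check at worst, and in the plane it is polynomial for every fixed $k$ [9]. Hence, under ETH, the Euclidean exponent is now determined for every fixed pair $(d,k)$ except $(3,3)$. For that pair we prove only the upper bound. We do not claim that our dependence on $k$ is optimal.

**Techniques.** Both bounds come from the fact that two transversal hypersurfaces meet in dimension $d-2$.

The algorithm describes each cluster by one slab per direction, and it recurses on the set of *directions*. Suppose that a hyperplane separates the normals of two convex sets. Then their interaction is controlled by a single $(d-1)$-dimensional projection of their intersection. By classical approximation theorems [8, 13], this projection can be described by $O(\beta^{-(d-2)/2})$ points and halfspaces. Once these are guessed, the two halves of the problem are independent.

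For the lower bound we place an arbitrary formula of size nearly $\beta^{-(d-2)/2}$ on a $(d-2)$-dimensional sphere. Logical implications are carried by pairs of far points, and geometry restricts the wiring to cyclically monotone matchings. For $d\ge4$ we route any permutation through a constant number of such matchings, with almost no loss in precision.

**Perspective.** Under ETH, diameter clustering is a natural testing problem whose time complexity is exponentially larger than its sample complexity. For three Euclidean clusters in $\mathbb R^4$, a sample of size polynomial in $1/\beta$ suffices, but processing it takes time exponential in nearly $1/\beta$. This also separates the two costs of [2], since for the radius cost and fixed $k,d$ the time is polynomial.

**Other Related Work.** Czumaj and Sohler [11] improved the sample bounds of [2]. For the radius cost, Agarwal and Procopiuc [1] gave an approximation scheme whose dependence on the parameters is $(k/\beta)^{O(k^{1-1/d})}$, and Blank et al. [5] proved it nearly optimal. Nearly tight bounds for $k$-means and $k$-median in fixed dimension appear in [10]. In unbounded dimension, diameter clustering with $k=3$ has no polynomial-time approximation scheme unless P = NP [14].

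The closest lower bounds are those of [18] and of Bonamy et al. [6], who realize twice-subdivided graphs as graphs of far pairs in $\mathbb R^4$. From them we borrow the ideas of representing an edge by a short path of far pairs and of perturbing a fixed configuration. Those papers do not optimize the ratio between far and near distances, which is the quantity that matters here.

**Organization.** Section 2 gives definitions and the known results we use. Section 3 contains the algorithms, and Section 4 the lower bound.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm and allow point sets to be multisets. Throughout, $0<\beta,\epsilon\le1$. A *tester* accepts every $(k,b)$-clusterable set, and rejects every set that is $\epsilon$-far from being $(k,(1+\beta)b)$-clusterable, each with probability at least $2/3$. It has *one-sided error* if it always accepts clusterable sets. Our upper bounds count arithmetic operations. Our lower bound is for ordinary randomized algorithms, on inputs with short rational coordinates.

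A norm $\|\cdot\|$ is *effective* if for every small $\eta>0$ one can compute, in time $\eta^{-O(1)}$, a finite set $U$ of rational vectors such that
$$\max_{u\in U}|\langle u,x\rangle|\le\|x\|\le(1+\eta)\max_{u\in U}|\langle u,x\rangle|\qquad\text{for all }x.\tag{1}$$
The $L_1$, $L_2$ and $L_\infty$ norms are effective. For $L_2$, take rational vectors close to a net of the unit sphere.

**Fact 1 (Dudley [13], Bronshtein and Ivanov [8]).** *Fix $r\ge1$. Let $Y\subset\mathbb R^r$ be a nonempty compact convex set of diameter $O(1)$, and let $0<\eta\le1$. There are a set $S\subseteq Y$ of $O(\eta^{-(r-1)/2})$ points and an intersection $P\supseteq Y$ of $O(\eta^{-(r-1)/2})$ closed halfspaces such that every point of $P$ is within distance $\eta$ of $\operatorname{conv}S$.*

If $Y$ has empty interior, this follows by applying the usual statements to a thin neighborhood of $Y$.

By ETH we mean that no randomized algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$. Counting clauses rather than variables is justified by the sparsification lemma [17].

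**Fact 2 (quasi-linear PCP [3, 12], with bounded occurrences [19]).** *There are a constant $c_0>0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $N\le n(\log n)^{O(1)}$ clauses, in which every variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, then every assignment violates more than $c_0N$ clauses of the output.*

## 3 Testing of Diameter Clustering Under a Fixed Norm

Fix $d\ge2$ and an effective norm. In this section, constants may depend on both. By scaling, assume that $\|x\|\le|x|$ and $b=1$. Let $\eta=\beta/10$ and $M=\eta^{-(d-2)/2}$.

Take $U$ as in (1), so that $|u|\le1$ for all $u\in U$. After slightly shrinking and perturbing a set computed for a smaller $\eta$, and changing signs, we may assume that each $u$ has first coordinate $u_1>0$. Order $U$ by $u_2/u_1$.

A *cell* is a cube $a+[0,1)^d$ with $a\in\mathbb Z^d$. Fix an integer $L$ such that every set of diameter at most 1 that meets this cell lies in $a+[-L,L]^d$.

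### 3.1 Covering by Slabs

Suppose we have chosen $a_1,\dots,a_k\in\mathbb Z^d$, and let $W_i=a_i+[-L,L]^d$. Let $D$ be an interval of the ordered set $U$. A *placement* $c$ on $D$ consists of offsets $c_{i,u}\in\eta\mathbb Z\cap[-dL-1,dL+1]$, for $i\le k$ and $u\in D$. It defines
$$K_i(c)=\{x:\ |\langle u,x-a_i\rangle-c_{i,u}|\le\tfrac12+\eta\ \text{ for all }u\in D\}.$$
Define $K_i^+(c)$ in the same way, with $\frac12+4\eta$ in place of $\frac12+\eta$.

**Definition 1.** A *task* consists of an interval $D$, *forced* sets $F_i\subseteq X$, and *optional* sets $Y_i\subseteq X\cap W_i$. A placement $c$ on $D$ is *feasible* if $F_i\subseteq K_i^+(c)$ for all $i$. Its two values are
$$v(c)=\Big|\bigcup_i\big(Y_i\cap K_i(c)\big)\Big|,\qquad v^+(c)=\Big|\bigcup_i\big(Y_i\cap K_i^+(c)\big)\Big|.$$

When $|D|>1$, let $D_0,D_1$ be the first and second halves of $D$. Write $c_h$ for the restriction of $c$ to $D_h$.

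**Definition 2.** An *interface* is a family of sets $I_{i,h},O_{i,h}\subseteq X$, for $i\le k$ and $h\in\{0,1\}$. It *fits* a placement $c$ if the following hold for all $i,j,h$:

(a) $I_{i,h}\subseteq K_i^+(c_h)$ and $X\cap W_i\cap K_i(c_h)\subseteq O_{i,h}$.

(b) The sets $O_{i,0}\setminus I_{i,0}$ and $O_{j,1}\setminus I_{j,1}$ are disjoint.

Thus $I$ and $O$ are inner and outer estimates, and no point is left undecided by both halves. Lemma 2 below provides a short list $\mathcal L(D)$ of interfaces, which contains a fitting one for every placement.

**Algorithm 1 (solving a task $(D,F,Y)$)**

1. If $|D|=1$, try all placements and return a feasible one that maximizes $v^+$. Fail if there is none.
2. Otherwise, for each interface in $\mathcal L(D)$:

   (a) Let $Z=\bigcup_i(Y_i\cap I_{i,0}\cap I_{i,1})$.

   (b) For $h=0,1$, recursively solve the task on $D_h$ with forced sets $F_i\cup I_{i,h}$ and optional sets
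   $$Y_{i,h}=\big(Y_i\cap(O_{i,h}\setminus I_{i,h})\cap I_{i,1-h}\big)\setminus Z.$$

   (c) If neither call fails, join the two answers into a placement on $D$.
3. Return the joined placement with the largest $v^+$. Fail if there is none.

**Theorem 1.** *Fix $d\ge2$ and an effective norm. Suppose that $X$ has $n$ points and, after the scaling above, meets $\nu$ cells. In time $\nu^k n\mathcal T$ one can find $k$ polytopes of diameter at most $(1+\beta)b$ whose union contains at least as many points of $X$ as the largest $(k,b)$-clusterable subset of $X$. All facet normals of these polytopes lie in $\pm U$.*

The proof rests on the following lemma.

**Lemma 1.** *Let $W$ be a closed box of diameter $O(1)$ and let $e\ne0$. Let $A$ be an intersection of finitely many closed halfspaces, each closed under translation by positive multiples of $e$. Let $B$ be such an intersection for $-e$. Then one can select $O(M)$ halfspaces of $A$, with intersection $A'$, and $O(M)$ halfspaces of $B$, with intersection $B'$, and a set $S\subseteq A\cap B\cap W$ of $O(M)$ points, with the following property. Every point of $A'\cap B'\cap W$ is within Euclidean distance $\eta$ of one of the sets*
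$$\operatorname{conv}S+\mathbb R_{\ge0}\,e\ \subseteq A,\qquad\operatorname{conv}S-\mathbb R_{\ge0}\,e\ \subseteq B.$$

**Proof.** If $A\cap B\cap W$ is empty, Helly's theorem gives at most $d+1$ of the halfspaces that have no common point in $W$. Select these, and take $S=\emptyset$.

Otherwise let $\pi$ be the orthogonal projection onto $e^\perp$. Apply Fact 1, with $r=d-1$, to $\pi(A\cap B\cap W)$. This gives $O(M)$ points, which we lift to a set $S\subseteq A\cap B\cap W$, and a polyhedron $P$ defined by $O(M)$ halfspaces.

Let $H$ be one of the halfspaces of $P$. The complement of $\pi^{-1}(H)$ is convex and misses $A\cap B\cap W$. By Helly's theorem, some $d+1$ or fewer of the given halfspaces have an intersection whose part in $W$ lies in $\pi^{-1}(H)$. Select these, for every $H$.

Now let $x\in A'\cap B'\cap W$. Then $\pi(x)\in P$, so $x$ is within distance $\eta$ of $\operatorname{conv}S+\mathbb Re$. This cylinder is the union of the two sets in the statement. ∎

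**Lemma 2.** *For $|D|>1$ there is a list $\mathcal L(D)$ of $\eta^{-O(k^2M)}$ interfaces such that every placement on $D$ is fitted by one of them. Each is computable in time $n(k/\eta)^{O(1)}$.*

**Proof.** Fix a placement $c$. For a sign $\sigma$, let $K_{i,h,\sigma}$ be the intersection of those defining halfspaces of $K_i(c_h)$ whose outer normals lie in $\sigma D_h$. Thus $K_i(c_h)=K_{i,h,+}\cap K_{i,h,-}$.

Choose $t$ such that $u_2/u_1\le t$ on $D_0$ and $u_2/u_1\ge t$ on $D_1$. For any signs $\sigma,\sigma'$ there is a vector $e$ with
$$\langle\sigma u,e\rangle\le0\ \ (u\in D_0),\qquad\langle\sigma'u,e\rangle\ge0\ \ (u\in D_1).$$
Indeed, in terms of the standard basis, take $e=\sigma(e_2-te_1)$ if $\sigma=\sigma'$, and $e=-\sigma e_1$ otherwise.

For each of the $4k^2$ quadruples $q=(i,j,\sigma,\sigma')$, apply Lemma 1 to $A=K_{i,0,\sigma}$, $B=K_{j,1,\sigma'}$ and $W=W_i\cap W_j$. Call the results $A'_q,B'_q,S_q$. Round $S_q$ to a set $\tilde S_q\subset(\eta/d)\mathbb Z^d$, moving each point by at most $\eta$. Let $A_q^\circ$ and $B_q^\circ$ be the closed $2\eta$-neighborhoods of $\operatorname{conv}\tilde S_q+\mathbb R_{\ge0}e$ and $\operatorname{conv}\tilde S_q-\mathbb R_{\ge0}e$. They lie within distance $3\eta$ of $A$ and $B$ respectively, and
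$$A'_q\cap B'_q\cap W_i\cap W_j\subseteq A_q^\circ\cup B_q^\circ.\tag{2}$$

Define
$$O_{i,0}=X\cap W_i\cap\bigcap_{j,\sigma,\sigma'}A'_{(i,j,\sigma,\sigma')},\qquad I_{i,0}=X\cap\bigcap_\sigma\ \bigcup_{j,\sigma'}A^\circ_{(i,j,\sigma,\sigma')}.$$
Define $O_{j,1}$ and $I_{j,1}$ symmetrically from the sets $B'_q,B_q^\circ$, exchanging the roles of $(i,\sigma)$ and $(j,\sigma')$.

Condition (a) holds because $|u|\le1$ for all $u\in U$. For (b), suppose that $x$ lies in both $O_{i,0}\setminus I_{i,0}$ and $O_{j,1}\setminus I_{j,1}$. Then there are signs $\sigma,\sigma'$ such that $x\notin A_q^\circ\cup B_q^\circ$ for $q=(i,j,\sigma,\sigma')$. This contradicts (2).

Finally, the interface is determined by $O(k^2M)$ halfspaces and grid points. Each of these has $\eta^{-O(1)}$ possible values, and we list all choices. In fixed dimension, membership in each of the sets above can be checked in time polynomial in $k/\eta$. ∎

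**Proof of Theorem 1.** Every placement returned by Algorithm 1 is feasible. We claim that if $c^*$ is feasible, then the algorithm returns a placement $c$ with $v^+(c)\ge v(c^*)$. We use induction on $|D|$; the case $|D|=1$ is immediate.

Consider an interface that fits $c^*$, and let $v_h,v_h^+$ denote the values in its two subtasks. By (a), the restrictions $c_0^*,c_1^*$ are feasible for these subtasks.

Let $x\in Y_i\cap K_i(c^*)$ with $x\notin Z$. By (a), $x\in O_{i,0}\cap O_{i,1}$. By (b) with $j=i$, it lies in at least one of $I_{i,0},I_{i,1}$. Since $x\notin Z$, it lies in exactly one. So $x\in Y_{i,h}\cap K_i(c_h^*)$ for some $h$, and hence
$$v(c^*)\le|Z|+v_0(c_0^*)+v_1(c_1^*).$$

Let $c$ join the two recursive answers. Each half contains its forced sets, so every point of $Z$, and every point counted by $v_0^+(c_0)$ or $v_1^+(c_1)$, is counted by $v^+(c)$. By (b), the sets $Z$, $\bigcup_iY_{i,0}$ and $\bigcup_iY_{i,1}$ are pairwise disjoint. Therefore
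$$v^+(c)\ge|Z|+v_0^+(c_0)+v_1^+(c_1),$$
and the claim follows by induction.

Now try all $\nu^k$ choices of occupied cells $a_1,\dots,a_k$. For each, solve the task with $D=U$, $F_i=\emptyset$ and $Y_i=X\cap W_i$. Output the sets $K_i^+(c)$ of the best answer. By (1), their diameters are at most $(1+\eta)(1+8\eta)\le1+\beta$.

For some choice of cells, the $i$-th optimal cluster lies in $W_i$ for every $i$. Its image under $\langle u,\cdot-a_i\rangle$ lies in an interval of length at most 1. Rounding the midpoints of these intervals gives a placement $c^*$ such that $K_i(c^*)$ contains the $i$-th cluster. Correctness now follows from the claim.

The recursion has depth $O(\log(1/\eta))$ and branching $\eta^{-O(k^2M)}$, which gives the stated time. ∎

### 3.2 The Tester

Let $\mathcal P$ be the family of unions of $k$ polyhedra with normals in $\pm U$. It cuts at most $(s+1)^{2k|U|}$ different subsets out of any $s$ points. Its VC-dimension is therefore at most some $V=(k/\eta)^{O(1)}$.

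**Algorithm 2 (effective norm, diameter cost, $k\ge1$, $d\ge2$)**

1. Draw $\Theta\big(\frac V\epsilon\log\frac V\epsilon\big)$ independent uniform points from $X$.
2. If the sample meets more than $k(2L+1)^d$ cells, reject.
3. Apply Theorem 1 to the sample. Accept if and only if the polytopes found cover the whole sample.

**Theorem 2.** *For every fixed $d\ge2$ and every fixed effective norm, Algorithm 2 is a tester with one-sided error and running time $\tilde O(1/\epsilon)\cdot\mathcal T$.*

**Proof.** If $X$ is $(k,b)$-clusterable, then so is the sample. It then passes Step 2, and by Theorem 1 it is accepted.

By the $\epsilon$-net theorem [16], with probability at least $2/3$ every member of $\mathcal P$ that misses more than $\epsilon n$ points of $X$ also misses a sample point. In that event, acceptance exhibits $k$ sets of diameter at most $(1+\beta)b$ that cover all but $\epsilon n$ points. So an $\epsilon$-far set is rejected.

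In Step 3 we have $\nu^k=O(k)^k$, which is absorbed into $\mathcal T$. ∎

### 3.3 Finding an Approximately Good Clustering

If $X$ is $(k,b)$-clusterable, the proof above shows that with probability at least $2/3$ the polytopes found cover all but $\epsilon n$ points. They describe a clustering implicitly, and any point can be assigned in time $O(k|U|)$.

For arbitrary $X$, apply Theorem 1 to a sample of size $\tilde O(V/\epsilon^2)$. By uniform convergence [21], with probability at least $2/3$ the sample estimates to within $\epsilon/2$ the density of every member of $\mathcal P$, and of one fixed largest $(k,b)$-clusterable subset. The output then covers at most $\epsilon n$ fewer points than that subset. The time is $(2/\epsilon)^{O(k)}\mathcal T$.

To approximate the optimal cost for all of $X$, first compute a 2-approximation [15]. Then run Steps 2 and 3 on $X$ with slack $\beta/3$, for $O(1/\beta)$ values of $b$ spaced by factors of $1+\beta/3$. This gives a $(1+\beta)$-approximation in time $n\mathcal T$.

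## 4 A Lower Bound Under the $L_2$ Metric

**Theorem 3.** *Assume ETH and fix $\gamma>0$. Fix $d$ and $k$ with either $d\ge4$ and $k\ge3$, or $d=3$ and $k\ge4$. There is $c=c(d,k,\gamma)>0$ such that no tester under the $L_2$ metric runs in time*
$$n^{O(1)}\exp\!\big(O(\beta^{-(d-2)/2+\gamma})\big),$$
*even when $\epsilon=c$ (if $d\ge4$) or $\epsilon=c/\log(2/\beta)$ (if $d=3$).*

A $(1+\beta)$-approximation algorithm yields a tester that reads all of $X$. So the bound applies to approximation as well.

Put $m=d-2$. We use $\kappa=3$ colors if $d\ge4$, and $\kappa=4$ colors if $d=3$. The construction has a constant parameter $T\ge2$, chosen at the end, and a large parameter $R$. Constants in $O(\cdot)$ may depend on $d,k,T$. The *exponents* $C,C_0,C_1$ depend only on $d$.

### 4.1 From Formulas to List Coloring

Let $\varphi$ be a formula produced by Fact 2, with $N$ clauses. By repeating literals, assume that each clause has exactly three. We build a graph $G$ whose vertices have lists of permitted colors.

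Its main vertices are *hubs*, which have full lists. To exclude a color from a hub, we attach a *pin*: a pendant vertex whose list is that color alone. We can thus give a hub any set of *allowed* colors.

A *link* from a *tail* hub $p$ to a *head* hub $p'$ is a path $p,r,q,p'$. There are two types, and type 2 is used only when $d=3$.

| Type | List of $r$ | List of $q$ | Only coloring of $(p,p')$ that does not extend |
|---|---|---|---|
| 1 | $\{2,3\}$ | $\{1,2\}$ | $(3,1)$ |
| 2 | $\{2,3\}$ | $\{3,4\}$ | $(2,4)$ |

Call the two entries of the last column the *tail color* and the *head color*. A link is *on* if its tail has the tail color.

A *wire* is a chain of links whose first and last links have type 1. Each inner hub is allowed exactly two colors: the head color of its incoming link and the tail color of its outgoing link. If the first link is on, then all the links are on. Otherwise all can be kept off. So a wire imposes the same constraint as a single link of type 1.

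The following *gates* consist of two hubs $p,p'$ and a *connector* adjacent to both.

| Gate | Allowed at $p$ | Allowed at $p'$ | Connector list | Inputs | Outputs |
|---|---|---|---|---|---|
| choice | $\{2,3\}$ | $\{1,3\}$ | $\{1,2\}$ | none | $p,p'$ |
| copy | $\{1,3\}$ | $\{2,3\}$ | $\{2,3\}$ | $p$ | $p,p'$ |
| and | $\{1,3\}$ | $\{1,2,3\}$ | $\{2,3\}$ | $p,p'$ | $p'$ |

An input that is on excludes color 1 from its hub. An output is on when its hub has color 3. A connector prevents the two hubs from using both of its colors. Hence:

- A choice gate has at least one output on. Either output can be the only one on, by the colorings $(3,1)$ and $(2,3)$.
- A copy gate whose input is on has both outputs on. Otherwise $(1,2)$ keeps both off.
- An and gate with both inputs on has its output on. Otherwise one of $(1,1),(3,1),(1,2)$ keeps it off.

We also use two gates with a single hub: a *relay*, allowed $\{1,3\}$, and a *sink*, allowed $\{1\}$.

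Give each variable a choice gate, with one output for each of its literals. An output that is on declares the literal false. Copy these outputs as often as needed. For each clause, combine its three literals by two and gates, and send the result to a sink. Using relays, arrange the gates in $O(1)$ layers of $O(N)$ gates each, with wires only between consecutive layers. The lengths and link types of the wires are fixed in Section 4.2.

**Lemma 3.** *If $\varphi$ is satisfiable, then $G$ has a proper list coloring. If $G$ has one after $f$ vertices are deleted, then some assignment violates only $O(f)$ clauses.*

**Proof.** Given a satisfying assignment, turn on exactly the outputs of the false literals and evaluate the gates. No sink receives an input that is on.

Conversely, each vertex belongs to the part of $G$ built for one variable or for one clause. Since occurrences are bounded, all but $O(f)$ clauses have their own part and their variables' parts intact. For each intact variable, make false a literal whose output is on. An intact clause with three false literals would have an uncolorable sink, so all intact clauses are satisfied. ∎

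### 4.2 Routing the Wires

**Definition 3.** A *slack matrix* for a family of pairs $(\xi_j,\xi'_j)$ of points in $\mathbb R^m$ is a nonnegative matrix with zero diagonal that has the form
$$s_{ij}=\phi_i+\psi_j-2\langle\xi_i,\xi'_j\rangle.\tag{3}$$

Such a matrix certifies cyclical monotonicity in the sense of Rockafellar [20]. Slack matrices restrict to subfamilies. If $\xi'_j=\xi_j$ for all $j$, then $|\xi_i-\xi_j|^2$ is a slack matrix. In general,
$$0\le s_{ij}\le s_{ij}+s_{ji}=2\langle\xi_i-\xi_j,\ \xi'_i-\xi'_j\rangle.\tag{4}$$

**Lemma 4.**

(i) *Two increasing real sequences $(\xi_j)$ and $(\xi'_j)$ have a slack matrix with $s_{ij}\ge(\xi_{l+1}-\xi_l)(\xi'_{l+1}-\xi'_l)$ whenever $\min(i,j)\le l<\max(i,j)$.*

(ii) *Let pairs $(x_\ell,x'_\ell)$ have slack matrix $\sigma$. For each $\ell$, let a group of pairs $(\zeta_i,\zeta'_i)$ of vectors of norm at most $\varrho$ have slack matrix $s^\ell$. Then the pairs $(x_\ell+\zeta_i,\ x'_\ell+\zeta'_i)$ have a matrix of the form (3) that equals $s^\ell$ within group $\ell$. Between groups $\ell$ and $\ell'$ it equals*
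$$\sigma_{\ell\ell'}+O\big(\varrho\,(|x_\ell-x_{\ell'}|+|x'_\ell-x'_{\ell'}|+\varrho)\big).$$

**Proof.** For (i), let $f$ be piecewise linear with $f(\xi_j)=\xi'_j$, and take $s_{ij}=2\int_{\xi_j}^{\xi_i}(f(x)-\xi'_j)\,dx$. The interval $[\xi_l,\xi_{l+1}]$ alone contributes at least the stated amount.

For (ii), shift the potentials $\phi,\psi$ of each group by opposite constants so that one $\psi_j$ is zero. By (4), all of them are then $O(\varrho^2)$. For $i$ in group $\ell$ and $j$ in group $\ell'$, put
$$s_{ij}=\sigma_{\ell\ell'}+2\langle\zeta_i,x'_\ell-x'_{\ell'}\rangle+2\langle x_{\ell'}-x_\ell,\zeta'_j\rangle+\phi_i+\psi_j-2\langle\zeta_i,\zeta'_j\rangle.$$
This has the form (3) for the new pairs, and it has the stated values. ∎

Recall that an *ultrametric* is a metric satisfying $\Delta_{ij}\le\max(\Delta_{ih},\Delta_{hj})$. Put $\lambda=1/(2R)$.

**Lemma 5.** *There is $C=C(d)$ with the following property. Fix $T$, and let $R$ be large, with $R^{m(T-1)}$ at least the number of gates in any layer. In time polynomial in $R$ one can choose the wires, and a position $z(p)\in\mathbb R^m$ with $|z(p)|\le R^2$ for each hub $p$, so that:*

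(a) *Each wire has $O(1)$ links if $d\ge4$, and $O(\log R)$ links if $d=3$.*

(b) *Distinct hubs are at least $R^{-C}\lambda^T$ apart. The two hubs of a gate are $\lambda^T$ apart, and every other hub is at least $R\lambda^T$ away from them.*

(c) *For the links $j$ of each type, the pairs $(\xi_j,\xi'_j)=(z(\mathrm{tail}_j),\,-z(\mathrm{head}_j))$ have a slack matrix $s$ and an ultrametric $\Delta$ with at most $T$ nonzero values. For $i\ne j$ these satisfy*
$$\Delta_{ij}\ge\max\big(|\xi_i-\xi_j|,\ |\xi'_i-\xi'_j|,\ \lambda^T\big),\qquad s_{ij}\ge R^{-C}\Delta_{ij}^2.$$

**Proof.** *Addresses.* Let $\Sigma=\{0,\dots,R-1\}^m$. An *address* is a word $a\in\Sigma^T$, and its *standard position* is $\sum_r\lambda^ra_r$. Since $(R-1)\lambda/(1-\lambda)<1/2$, the following holds in each coordinate.

> $(*)$ Let $1\ge g_1\ge\dots\ge g_T>0$. The sums $\sum_rg_r\lambda^ra_r$ order digit strings lexicographically. If two strings first differ at place $r$, their sums differ by at least $g_r\lambda^r/2$ and at most $\lambda^{r-1}$.

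Give each gate in a layer its own prefix of length $T-1$. Give its hubs the last digits $0$ and $e_1$ (a single hub gets $0$). The wires between two layers define an injective partial map on addresses, which we extend to a permutation. We route one *item* from every address, and discard the unused items afterwards.

An *operation* at place $t$ permutes the pairs $(a_t,a_{t+1})$ by a permutation of $\Sigma^2$ that may depend on the prefix $a_1,\dots,a_{t-1}$. By the rearrangeability theorem for Beneš networks [4], every permutation of $\Sigma^T$ is a composition of $2T-1$ permutations that each change only one place. They can be found by edge-coloring bipartite graphs. To perform one of them, move that place to the end by adjacent swaps, change it there, and move it back. So $O(T^2)$ operations suffice.

*Steps.* A *step* moves each item $i$ from $z_i$ to $z'_i$, both of norm $O(1)$, and assigns it a link type. Call a step *good* if the items can be labeled by distinct addresses so that the following holds, where $h$ is the length of the common prefix of the labels of $i$ and $j$:

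- Both $|z_i-z_j|$ and $|z'_i-z'_j|$ lie between $R^{-C_0}\lambda^h$ and $O(\lambda^h)$.
- The items of each type have a slack matrix with $s_{ij}\ge R^{-C_0}\lambda^{2h}$.

We carry out an operation by good steps, for a suitable $C_0$. Write a standard position as $x+\Lambda(v+w)$. Here $x$ is the contribution of the prefix, $\Lambda=\lambda^{t-1}$, $v=\lambda a_t+\lambda^2a_{t+1}$, and $\Lambda w$ is the contribution of the later places. Let $g=R^{-C_1-2}$, with $C_1$ defined below.

The *opening step* uses type 1 and moves each item to
$$x+\Lambda g(v+gw).$$
By $(*)$, it acts on each coordinate by an increasing map. Between two digit strings that first differ at place $r$, there is a lexicographically consecutive pair that also first differs at place $r$. Apply Lemma 4(i) to each coordinate and add the resulting matrices. This gives $s_{ij}\ge g^2\lambda^{2h+2}/4$, so the step is good.

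The *closing step* is the reverse of the opening step for the new addresses. It is good by symmetry. In between, *middle steps* change only $v$.

*Permuting the values of $v$.* Fix a prefix and let $Q=R^{2m}$. Let $e$ be the unit vector proportional to $(1,\lambda^3,\dots,\lambda^{3(m-1)})$. The $Q$ possible values of $v$ lie in $\lambda^2\mathbb Z^m\cap[0,1]^m$, so their projections on $e$ differ by $\Omega(\lambda^{3m})$. Number them $v_1,\dots,v_Q$ in order of projection. We must send $v_i$ to $v_{\pi(i)}$, for a given permutation $\pi$.

If $m\ge2$, take a unit vector $e'\perp e$ and use the following six steps, all of type 1:
$$v_i\ \to\ \frac{ie}Q\ \to\ \frac{ie+\pi(i)e'}Q\ \to\ \frac{\pi(i)e'}Q\ \to\ \frac{\pi(i)(e+e')}Q\ \to\ \frac{\pi(i)e}Q\ \to\ v_{\pi(i)}.$$
In each step, one of the two configurations lies on a line through the origin. The inner products in (3) therefore involve only the projections on that line. These projections have the same strict order in both configurations, so Lemma 4(i) applies.

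If $m=1$, use binary radix sort on $\pi(i)-1$, starting from the least significant bit. This takes $O(\log R)$ steps. Each step stably moves the items with bit 0 to the first of the positions $v_1,\dots,v_Q$, and those with bit 1 to the rest. Give these two classes types 1 and 2. Each class keeps its order, so Lemma 4(i) applies to each.

In both cases there is $C_1=C_1(d)$ such that, in every step, distinct values of $v$ are at least $R^{-C_1}$ apart, and the off-diagonal slacks within each type are at least $R^{-C_1}$.

*The middle steps are good.* Label the items by their addresses before the operation. Apply Lemma 4(ii) first to the pairs $(v,v')$ with groups $(gw,gw)$. Scale the result by $\Lambda g$, and apply the lemma again with base pairs $(x,x)$. There are three cases.

- If $h\ge t+1$, then $s_{ij}=\Lambda^2g^4|w_i-w_j|^2\ge g^4\lambda^{2h+2}/4$.
- If $h\in\{t-1,t\}$, then $s_{ij}\ge\Lambda^2g^2(R^{-C_1}-O(g))$.
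- If $h\le t-2$, then $|x_i-x_j|\ge\lambda^{h+1}/2\ge\Lambda/2$, and so $s_{ij}\ge(1-O(g))|x_i-x_j|^2$.

The same three cases give the bounds on distances; in the second, use $\Lambda g\le\lambda^t$. In every case the power of $R$ that is lost depends only on $d$. This defines $C_0$.

*Stacking the steps.* Each step contributes one link to every wire it moves, which proves (a). The hubs now form levels $\ell=1,\dots,H$, where $H=O(\log R)$. Place a hub of level $\ell$ with local position $z$ at
$$(-1)^\ell(\ell Re_1+z).$$
Hubs of different levels are at least $R$ apart. Together with goodness and $(*)$, this gives (b).

For (c), the links leaving level $\ell$ form a group of vectors of norm $O(1)$ around the base pair
$$\big((-1)^\ell\ell Re_1,\ \ (-1)^\ell(\ell+1)Re_1\big).$$
The first and second entries of these base pairs are in the same order along the line. By Lemma 4(i), they have off-diagonal slacks at least $R^2$. By Lemma 4(ii), links leaving different levels have slack at least $R^2-O(HR)\ge1$, while slacks within a level are unchanged.

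Put $\Delta_{ij}=R^2\lambda^h$, taking $h=0$ for links that leave different levels. This is an ultrametric, and (c) holds with $C=C_0+4$. ∎

### 4.3 Placing the Points

Write $\mathbb R^d=\mathbb R\times\mathbb R^{m+1}$, and let $\rho=1/20$ and $y(\alpha)=\cos\alpha-\rho$. For small $\xi\in\mathbb R^m$, define
$$\omega(\xi)=\big(\sqrt{1-|\xi|^2},\ \xi\big),\qquad P(\xi)=\big(0,\,-\rho\,\omega(\xi)\big),\qquad A(\xi,\alpha)=\big(\sin\alpha,\ y(\alpha)\,\omega(\xi)\big).$$
Hubs will be points $P(\xi)$, and their neighbors will be points $A(\xi,\alpha)$. Expanding the squares gives the exact identities
$$|A(\xi,\alpha)-P(\tilde\xi)|^2=1-\rho\,y(\alpha)\,|\omega(\xi)-\omega(\tilde\xi)|^2,\tag{5}$$
$$|A(\xi,\alpha)-A(\tilde\xi,\tilde\alpha)|^2=2-2\cos(\alpha-\tilde\alpha)+y(\alpha)y(\tilde\alpha)\,|\omega(\xi)-\omega(\tilde\xi)|^2.\tag{6}$$

If $y(\alpha)>0$, then by (5) the point $A(\xi,\alpha)$ is at distance 1 from its own hub and closer to every other hub. The next lemma arranges the same for the middle edges of the links. A first-order solution would not be accurate enough, because its errors are far larger than our smallest slacks. The ultrametric allows us to correct the error at each scale separately.

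**Lemma 6.** *Fix angles $\alpha,\alpha'$ that differ by $60^\circ$, with $y=y(\alpha)>0$ and $y'=y(\alpha')>0$. Let pairs $(\xi_j,\xi'_j)$ of vectors of norm at most $\delta$ have a slack matrix $s$. Let $\Delta$ be an ultrametric with at most $T$ nonzero values, such that*
$$|\xi_i-\xi_j|,\ |\xi'_i-\xi'_j|\le\Delta_{ij},\qquad s_{ij}\ge\theta\Delta_{ij}^2,$$
*where $0<\theta\le1$. If $\delta/\theta$ is below a small enough constant, then there are angles $\alpha_j=\alpha+O(\delta^2)$ and $\alpha'_j=\alpha'+O(\delta^2)$ such that $r_j=A(\xi_j,\alpha_j)$ and $q_j=A(-\xi'_j,\alpha'_j)$ satisfy*
$$|r_j-q_j|=1,\qquad|r_i-q_j|^2\le1-\tfrac12yy's_{ij}.$$

**Proof.** Order the indices arbitrarily. For each index $j$ other than the first, take the smallest $\Delta$-ball around $j$ in which $j$ is not first. Call the first index of this ball the *parent* of $j$. Starting anywhere in a ball and following parents, we reach the first index of that ball in at most $T$ moves, without leaving it. So any $i$ and $j$ are joined by a walk of at most $2T$ parent edges inside the ball of radius $\Delta_{ij}$ that contains them.

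Define the error
$$E_{ij}=|r_i-q_j|^2-1+yy's_{ij}.$$
Near the angles $(\alpha,\alpha')$, the derivative of (6) in either angle is close to $\sqrt3$ in absolute value. Its gradient in the position variables is $O(\delta)$.

For the first index $j$, take $\alpha'_j=\alpha'$, and choose $\alpha_j=\alpha+O(\delta^2)$ so that $E_{jj}=0$. Now let $j$ have parent $i$, whose angles are already chosen, and put $\ell=|\xi_i-\xi_j|+|\xi'_i-\xi'_j|$. By (4), $s_{ij}=O(\delta\ell)$. Hence the choice $\alpha'_j=\alpha'_i$ would give $E_{ij}=O(\delta\ell)$. By the intermediate value theorem, some $\alpha'_j=\alpha'_i+O(\delta\ell)$ gives $E_{ij}=0$. In the same way, some $\alpha_j=\alpha_i+O(\delta\ell)$ then gives $E_{jj}=0$.

The tree has depth at most $T$, and $\ell\le4\delta$. So all angles stay within $O(\delta^2)$ of $\alpha$ or $\alpha'$. Summing along the walks above also gives, for all $i,j$,
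$$|\alpha_i-\alpha_j|+|\alpha'_i-\alpha'_j|=O(\delta\Delta_{ij}).$$

Fix a ball of radius $\Delta$, and indices $i,j,h$ in it. Differentiating $A$ now gives
$$r_i-r_h=\big(0,0,\ y(\xi_i-\xi_h)\big)+O(\delta\Delta),\qquad q_j-q_h=\big(0,0,\,-y'(\xi'_j-\xi'_h)\big)+O(\delta\Delta).$$
Terms that depend only on a row or only on a column cancel in the following expression, so
$$E_{ij}-E_{ih}-E_{hj}+E_{hh}=-2\langle r_i-r_h,\,q_j-q_h\rangle-2yy'\langle\xi_i-\xi_h,\,\xi'_j-\xi'_h\rangle=O(\delta\Delta^2).$$
Thus $E_{ij}=E_{ih}+E_{hj}+O(\delta\Delta^2)$ throughout the ball. Taking $j=i$ gives $E_{ih}+E_{hi}=O(\delta\Delta^2)$.

The error vanishes from a parent to its child, and so it is $O(\delta\Delta^2)$ in both directions on every parent edge in the ball. Summing along the walk from $i$ to $j$ gives $E_{ij}=O(\delta\Delta_{ij}^2)$. For small $\delta/\theta$, this is at most $\frac12yy's_{ij}$. ∎

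**The construction.** Multiply the positions of Lemma 5 by $\mu=R^{-C-3}$, and write $\xi(p)=\mu z(p)$. Scale $\Delta$ by $\mu$ and $s$ by $\mu^2$. For large $R$, Lemma 6 applies to the links of each type, with $\theta=R^{-C}$ and $\delta=R^{-C-1}$.

Place each hub $p$ at $P(\xi(p))$. Place each other vertex at $A(\xi(p),\alpha)$, where $p$ is its adjacent hub (for a connector, the first of the two) and $\alpha$ is given by the following table. The angles of link vertices are then adjusted by Lemma 6.

| Angle | Vertex | List |
|---|---|---|
| $-85^\circ$ | pin | $\{1\}$ |
| $-56^\circ$ | $q$ of type 1 | $\{1,2\}$ |
| $-53^\circ$ | connector | $\{1,2\}$ |
| $-20^\circ$ | pin | $\{2\}$ |
| $-4^\circ$ | $r$ of type 2 | $\{2,3\}$ |
| $0^\circ$ | connector | $\{2,3\}$ |
| $4^\circ$ | $r$ of type 1 | $\{2,3\}$ |
| $20^\circ$ | pin | $\{3\}$ |
| $56^\circ$ | $q$ of type 2 | $\{3,4\}$ |
| $85^\circ$ | pin | $\{4\}$ |

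For all these angles, $y(\alpha)>0.03$. For a connector with hubs $p,p'$, we also increase the square of its first coordinate by
$$\rho\,y(\alpha)\,|\omega(\xi(p))-\omega(\xi(p'))|^2.$$
This moves it by $O(\delta)$, and adds the same amount to its squared distance from every hub.

Finally, add six *guards* at the points $P(0)+0.99(\sin\alpha,\cos\alpha,0)$, with the following angles and intended colors.

| Angle | $-110^\circ$ | $-45^\circ$ | $-20^\circ$ | $20^\circ$ | $45^\circ$ | $110^\circ$ |
|---|---|---|---|---|---|---|
| Color | 1 | 2 | 2 | 3 | 3 | 4 |

The list of a guard is its intended color. When $\kappa=3$, everything involving color 4 is omitted.

Put $\tau=R^{-2T-4C-7}$. Call two points *far* if their distance is at least 1, and *near* if their squared distance is at most $1-\tau$.

**Lemma 7.** *For large $R$, the following hold.*

(i) *Adjacent vertices of $G$ are far. Two nonadjacent points whose lists intersect are near.*

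(ii) *Color the guards and any subset of $G$ with $\kappa$ colors, so that far points get different colors. After renaming the colors, each of these points has a color from its list.*

**Proof.** Edges at hubs are far by (5) and the adjustment of the connectors. The middle edges of links are far by Lemma 6.

Consider a hub and a vertex of $G$ that is neither a hub nor adjacent to it. By (5) and Lemma 5(b), their squared distance is at most $1-\Omega(\mu^2R^{-2C}\lambda^{2T})\le1-\tau$. This includes connectors, since the adjustment adds $O(\mu^2\lambda^{2T})$, whereas (5) subtracts $\Omega(\mu^2R^2\lambda^{2T})$. Hubs are within $O(\delta)$ of one another, and within $0.99+O(\delta)$ of the guards.

Every point other than a hub lies within $O(\delta)$ of its nominal position, which is on a circle of radius 1 or $0.99$ about $P(0)$ in the plane of the first two coordinates. By the law of cosines, two such points are near if the angle between them is at most $57^\circ$. They are far if it is at least $65^\circ$.

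The angles whose lists contain colors $1,2,3,4$ lie, respectively, in
$$[-110^\circ,-53^\circ],\qquad[-56^\circ,4^\circ],\qquad[-4^\circ,56^\circ],\qquad[56^\circ,110^\circ].$$
Within these ranges, the only pairs of our angles that differ by more than $57^\circ$ are $(4^\circ,-56^\circ)$ and $(-4^\circ,56^\circ)$. These are the pairs $r_i,q_j$ from links of the same type. For $i\ne j$ they are near by Lemma 6, since $s_{ij}\ge\mu^2R^{-C}\lambda^{2T}$. This proves (i).

For (ii), the guards at $-110^\circ,-45^\circ,45^\circ,110^\circ$ are pairwise far. Name their colors $1,2,3,4$, omitting the last if $\kappa=3$. Then:

- A point at $-20^\circ$ is far from those of colors $1,3,4$, so it has color 2.
- A point at $-56^\circ$ or $-53^\circ$ is far from those of colors $3,4$.
- A point at $-85^\circ$ is far from those of colors $3,4$, and from the guard at $-20^\circ$.
- A point at $0^\circ$ or $\pm4^\circ$ is far from those of colors $1,4$.

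The remaining positive angles are symmetric. ∎

### 4.4 Proof of Theorem 3

We may assume that $\gamma<m/2$. Since $C$ does not depend on $T$, we can fix $T\ge2$ so large that
$$(2T+4C+7)(m/2-\gamma)\le m(T-1)-1.\tag{7}$$

Given a 3-CNF formula with $n_0$ clauses, apply Fact 2 to obtain $\varphi$, with $N\le n_0(\log n_0)^{O(1)}$ clauses. Take the least $R$ for which Lemmas 5 and 7 apply. Then $R^{m(T-1)}=O(N)$.

Let $X$ consist of the vertices of $G$, of $N$ copies of each guard, and of $N$ copies of each of $k-\kappa$ extra points. The extra points are at distance at least 2 from each other and from everything else. Then $|X|=O(NH)$, where $H=O(1)$ if $d\ge4$, and $H=O(\log R)$ if $d=3$.

Replace each point by a rational point within distance $\tau/20$, separating the copies slightly if a true set is wanted. This takes polynomial time. Indeed, the angles in Lemma 6 are found by bisection along a tree of constant depth, and each equation has derivative bounded away from zero in its unknown. Put
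$$b=1-2\tau/5,\qquad\beta=\tau/5.$$
After rounding, near pairs are at distance at most $b$. Far pairs are at distance at least $1-\tau/10>(1+\beta)b$.

Suppose that $\varphi$ is satisfiable. Take the list coloring from Lemma 3, give the guards their intended colors, and give each extra point its own cluster. By Lemma 7(i), every cluster has diameter at most $b$.

Conversely, suppose that $X$ becomes $(k,(1+\beta)b)$-clusterable after $f<N$ points are deleted. A copy of every guard and of every extra point survives. The extra points use up $k-\kappa$ clusters. By Lemma 7, the other clusters give a proper list coloring of the surviving part of $G$. By Lemma 3, some assignment violates only $O(f)$ clauses.

So if the original formula is unsatisfiable, then $\Omega(N)$ points must be deleted, and $X$ is $\Omega(1/H)$-far from being $(k,(1+\beta)b)$-clusterable. For a small enough $c$, this exceeds the value of $\epsilon$ in the theorem.

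A tester therefore decides the original formula. By (7),
$$\beta^{-m/2+\gamma}=O\big(R^{m(T-1)-1}\big)=O\big(N^{1-1/(m(T-1))}\big)=o(n_0).$$
The running time in the theorem would thus be $2^{o(n_0)}$, contradicting ETH. ∎
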